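\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{pifont}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\xmark}{\ding{55}}
\newcommand{\opp}{\operatorname{opp}}
\newcommand{\tp}{\operatorname{top}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{On the Graph Theory of Majority Opposition:\\ Which Connected Networks Let Most Agents Feel Outnumbered?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent whose neighbors mostly disagree with it is under `majority opposition', and may well conclude that its opinion is a minority one. If local ties count as opposition, a classical result of Lov\'asz shows that all agents of any finite undirected network can be in this position at once. We ask what remains when ties do not count: in which networks can two opinions be distributed so that more than half of the agents are strictly outnumbered? We answer this question for all connected networks. Such a distribution exists unless the edges can be partitioned into cliques of odd size that are arranged as a tree or around a single cycle. In these two cases, the largest possible number of outnumbered agents among $n$ is exactly $(n-1)/2$ and $n/2$, respectively. It follows that the question can be decided in polynomial time on connected networks. It becomes NP-complete when one half is replaced by any fixed rational number strictly between $1/2$ and $1$.

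\medskip
\noindent\textbf{Keywords:} majority opposition, majority illusion, social networks, unfriendly partitions, matchings.
\end{abstract}

\section{Introduction}\label{sec:intro}

People judge how widely their views are shared by looking at those around them. Someone who is contradicted by most of their friends is likely to feel part of a minority, and may keep quiet or change their vote as a result. This feeling can be correct for many members of a community. It cannot be correct for most of them, since a minority has fewer than half of the members.

Yet some networks do give this feeling to most of their members. In Figure~\ref{fig:examples}(a), where red and blue stand for two opinions, three of the five agents have only disagreeing neighbors. One of the three even belongs to the global majority. In other networks this never happens. However the opinions are distributed, at most two agents are outnumbered in Figure~\ref{fig:examples}(b), and at most three in Figure~\ref{fig:examples}(c).

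\begin{figure}[t]
\centering
\begin{tikzpicture}[
 rt/.style={circle,draw,fill=red!70,inner sep=0pt,minimum size=10pt},
 ro/.style={rectangle,draw,fill=red!70,inner sep=0pt,minimum size=10pt},
 bo/.style={rectangle,draw,fill=blue!65,inner sep=0pt,minimum size=10pt}]
\begin{scope}
\node[ro] (a1) at (90:1.05) {};
\node[bo] (a2) at (162:1.05) {};
\node[rt] (a3) at (234:1.05) {};
\node[rt] (a4) at (306:1.05) {};
\node[bo] (a5) at (18:1.05) {};
\draw (a1)--(a2)--(a3)--(a4)--(a5)--(a1);
\node at (0,-1.5) {(a)};
\end{scope}
\begin{scope}[xshift=4.2cm]
\node[rt] (b0) at (0,0) {};
\node[bo] (b1) at (-1.2,0.75) {};
\node[rt] (b2) at (-1.2,-0.75) {};
\node[bo] (b3) at (1.2,0.75) {};
\node[rt] (b4) at (1.2,-0.75) {};
\draw (b0)--(b1)--(b2)--(b0)--(b3)--(b4)--(b0);
\node at (0,-1.5) {(b)};
\end{scope}
\begin{scope}[xshift=8.4cm]
\node[bo] (c1) at (0,1.1) {};
\node[bo] (c2) at (-1.2,-0.85) {};
\node[bo] (c3) at (1.2,-0.85) {};
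\node[rt] (d1) at (-0.6,0.125) {};
\node[rt] (d2) at (0,-0.85) {};
\node[rt] (d3) at (0.6,0.125) {};
\draw (c1)--(d1)--(c2)--(d2)--(c3)--(d3)--(c1);
\draw (d1)--(d2)--(d3)--(d1);
\node at (0,-1.5) {(c)};
\end{scope}
\end{tikzpicture}
\caption{Squares mark the agents under majority opposition. (a) A network in which most agents are outnumbered. (b) An odd-clique tree. (c) The \emph{sun}, the smallest odd-clique ring.}
\label{fig:examples}
\end{figure}

Venema-Los, Christoff and Grossi \cite{VCG} call this local disagreement \emph{majority opposition}. They use its weak version, in which a tie among the neighbors also counts, as a tool for studying the \emph{majority illusion}, where an agent's local majority differs from the global one. By a result of Lov\'asz \cite{Lovasz}, every network can be colored so that all agents are under weak opposition. From this they deduce that every network allows most agents to be under a weak illusion. They also define the strict version of opposition, but leave it unexplored.

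In this paper we ask of strict opposition what they ask of illusions: \emph{which networks allow it to affect a majority of the agents?} For connected networks, it turns out that Figures~\ref{fig:examples}(b) and~(c) show the only two kinds of exception.

\paragraph{Related work}
Majority illusions were introduced in \cite{Lerman}. Deciding whether a network allows a given fraction $q>1/2$ of its agents to be under illusion is NP-complete \cite{Grandi}. The parameterized complexity of this problem is studied in \cite{SS}, and illusions in large random networks in \cite{VCDG}.

In graph theory, colorings in which \emph{every} node is under strict opposition are known as very cost effective bipartitions \cite{HHV} or strictly unfriendly partitions. Deciding whether one exists is NP-complete; see \cite{JST} for recent sharp results in terms of the maximum degree. The best general lower bound we know of on the \emph{number} of strictly opposed nodes comes from offensive alliances \cite{Favaron,SR}. Every connected graph on $n\geq 2$ nodes has a set $A$ of at most $2n/3$ nodes such that each other node has more neighbors inside $A$ than outside. Coloring $A$ red and the rest blue puts at least $n/3$ nodes under opposition.

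Graphs whose blocks are odd cliques also appear in two neighboring problems. They attain Edwards' lower bound on the maximum cut of a connected graph \cite{Edwards}, and they are among the exceptions in a theorem of Shafique and Dutton on partitions into alliance-free sets \cite{SD}. Neither result counts strictly opposed nodes, and we will see that a maximum cut may have very few of them.

Our proofs borrow three standard ideas: improving a coloring by local changes \cite{Lovasz}, giving opposite colors to the ends of matching edges, as is done in bounds for the maximum cut (see, e.g., \cite{EGK}), and moving an unmatched node around an odd cycle \cite{Edmonds,LP}.

\paragraph{Contribution and outline}
Section~\ref{sec:prelim} fixes the terminology. In Section~\ref{sec:arbitrary}, we first show that every connected network on $n$ nodes allows $\lfloor n/2\rfloor$ agents to be under strict opposition (Theorem~\ref{thm:half}). We then prove our main result (Theorem~\ref{thm:main}): a connected network allows more than $n/2$ such agents if and only if it is neither an \emph{odd-clique tree} nor an \emph{odd-clique ring} (Definition~\ref{def:exceptions}). In Section~\ref{sec:classes}, we apply this to specific classes. For instance, the only connected regular exceptions are the complete graphs of odd size. In Section~\ref{sec:general}, we consider other fractions of agents. On connected networks, deciding whether more than a fixed rational fraction $q$ can be under opposition takes polynomial time for $q\leq 1/2$, and is NP-complete for $1/2<q<1$ (Theorem~\ref{thm:complexity}). Table~\ref{tab:results} collects the structural results.

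\section{Preliminaries}\label{sec:prelim}

A network is a finite, nonempty, simple undirected graph $G=\langle V,E\rangle$, whose nodes we also call agents. We write $n=|V|$, and $N_i$ for the set of neighbors of $i$. A coloring is a map $c:V\to\{+1,-1\}$, where $+1$ stands for red and $-1$ for blue. Two nodes \emph{agree} if they have the same color. An edge is \emph{monochromatic} if its ends agree and \emph{dichromatic} otherwise. The \emph{margin} of a node $i$ and the \emph{score} of a coloring $c$ are
\[
 g(i)=-c_i\sum_{j\in N_i}c_j
 \qquad\text{and}\qquad
 \Phi(c)=-\sum_{ij\in E}c_ic_j .
\]
So the margin counts disagreeing minus agreeing neighbors, and the score counts dichromatic minus monochromatic edges. The margins add up to $2\Phi(c)$.

\begin{definition}[majority opposition \cite{VCG}]
An agent $i$ is under \emph{majority opposition} if $g(i)>0$, and under \emph{weak majority opposition} if $g(i)\geq 0$. For short, we call $i$ \emph{opposed} if $g(i)>0$ and \emph{tied} if $g(i)=0$.
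\end{definition}

We name the corresponding properties of the whole network after the scheme used for illusions in \cite{VCG}.

\begin{definition}[Majority-majority opposition]
A colored network is in a \emph{Majority-majority opposition} (\texttt{Mm} opposition) if more than half of its agents are opposed, and in a \emph{Weak-Majority-majority opposition} (\texttt{Wm} opposition) if at least half are. We write $\opp(G)$ for the largest number of opposed agents in a coloring of $G$.
\end{definition}

Thus a \texttt{Mm} opposition is possible in $G$ exactly when $\opp(G)>n/2$.

\medskip

At one point we will color a part of a network after the rest has been colored. We record the influence of the rest by a \emph{bias} $h:V\to\mathbb Z$, and then define margin and score as
\[
 g(i)=-c_i\Big(h_i+\sum_{j\in N_i}c_j\Big)
 \qquad\text{and}\qquad
 \Phi(c)=-\sum_{ij\in E}c_ic_j-\sum_{i\in V}h_ic_i .
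\]
The bias is zero unless we mention it.

To \emph{flip} a node is to change its color, and to flip an edge is to flip both of its ends. A node $j$ \emph{splits} an edge $uv$ if $j\notin\{u,v\}$ and $j$ is adjacent to exactly one of $u$ and $v$. The following rules are immediate from the definitions and hold for any bias. Colors and margins refer to the situation before the flip.
\begin{itemize}
\item[(F1)] Flipping a node $i$ changes the score by $-2g(i)$. It changes the margin of any other node by at most $2$.
\item[(F2)] Flipping a dichromatic edge $uv$ changes the score by $-2(g(u)+g(v)-2)$. The new margins of $u$ and $v$ are $2-g(u)$ and $2-g(v)$.
\item[(F3)] Flipping a dichromatic edge $uv$ changes the margin of a third node $j$ only if $j$ splits $uv$. In that case the change is $+2$ if $j$ agrees with its neighbor in $\{u,v\}$, and $-2$ otherwise.
\end{itemize}

\medskip

Finally, we need some matching theory. A \emph{matching} $M$ is a set of disjoint edges, which we call \emph{pairs}. The two nodes of a pair are each other's \emph{mates}, and the nodes in no pair are the \emph{holes} of $M$. A matching without holes is \emph{perfect}, and $\nu(G)$ is the largest size of a matching. A path is \emph{alternating} if its edges lie alternately outside and inside $M$. It is \emph{augmenting} if, moreover, it joins two distinct holes. A graph is \emph{factor-critical} if deleting any one node leaves a graph with a perfect matching. This includes the graph with a single node. We use two classical facts.
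\begin{itemize}
\item[(M1)] Let $M$ be a matching of a factor-critical graph with a single hole $r$. For every node $v\neq r$ there is an alternating path of even length from $r$ to $v$. (Take the component of $r$ in the symmetric difference of $M$ and a matching whose only hole is $v$.)
\item[(M2)] Every graph $G$ has a set $S$ of nodes such that $G-S$ has exactly $|S|+n-2\nu(G)$ components, all of them factor-critical. This is a form of the Gallai--Edmonds theorem; see \cite[Theorem~2.2.3 and the discussion after it]{Diestel}.
\end{itemize}

\section{Opposition in Arbitrary Connected Networks}\label{sec:arbitrary}

The colorings behind Lov\'asz's result are those with the fewest monochromatic edges. It would be natural to use them for strict opposition too, but they can leave almost everybody tied.

\begin{example}
Take the complete bipartite graph $K_{k,k}$ and a spanning tree $F$ of it. For every edge outside $F$, add a new node adjacent to its two ends. The resulting graph has $n=k^2+1$ nodes, and consists of $F$ and $(k-1)^2$ edge-disjoint triangles. Every triangle contains a monochromatic edge. Coloring the two sides of $K_{k,k}$ red and blue gives exactly one per triangle and none in $F$. Hence every coloring with the fewest monochromatic edges is proper on $F$, and so colors the two sides red and blue. All new nodes are then tied, and fewer than $2\sqrt n$ nodes are opposed.
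\end{example}

We will therefore maximize the score over a restricted set of colorings. Before doing so, we identify the networks in which no method can reach a majority.

\subsection{An Upper Bound from Odd Cliques}

\begin{lemma}\label{lem:subadd}
If the edges of $G$ are partitioned among subgraphs $G_1,\dots,G_k$, then $\opp(G)\leq \opp(G_1)+\dots+\opp(G_k)$.
\end{lemma}
\begin{proof}
The margin of a node in $G$ is the sum of its margins in the subgraphs that contain it. So a node opposed in $G$ is opposed in at least one subgraph.
\end{proof}

\begin{definition}[odd-clique trees and rings]\label{def:exceptions}
An \emph{odd-clique decomposition} of $G$ is a family $\mathcal Q$ of cliques, each of odd size at least $3$, such that every edge of $G$ lies in exactly one of them. Its \emph{weight} is $\sum_{Q\in\mathcal Q}(|Q|-1)/2$. A connected graph is an \emph{odd-clique tree} if it has such a decomposition of weight $(n-1)/2$, and an \emph{odd-clique ring} if it has one of weight $n/2$.
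\end{definition}

To explain the names, take a decomposition of weight $w$ of a connected graph, and form the bipartite incidence graph that joins each clique to its nodes. This graph is connected, and has $n+|\mathcal Q|$ vertices and $2w+|\mathcal Q|$ edges. So it is a tree when $w=(n-1)/2$, and it has exactly one cycle when $w=n/2$.

In other words, an odd-clique tree is built from a single node by repeatedly attaching an odd clique at one existing node. An odd-clique ring is built in the same way, starting from a cyclic chain of at least three odd cliques in which consecutive cliques share one node. Odd-clique trees have odd size and odd-clique rings have even size.

\begin{proposition}\label{prop:upper}
If $G$ has an odd-clique decomposition of weight $w$, then $\opp(G)\leq w$.
\end{proposition}
\begin{proof}
In a complete graph on $2k+1$ nodes, a node of the more frequent color agrees with at least $k$ of its $2k$ neighbors. So at most $k$ nodes are opposed. Now apply Lemma~\ref{lem:subadd}.
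\end{proof}

\subsection{A Lower Bound from Matchings}

\begin{definition}[optimal state]
A coloring \emph{respects} a matching if all pairs are dichromatic. For $0\leq k\leq\nu(G)$, a \emph{$k$-state} $(M,c)$ consists of a matching $M$ of size $k$ and a coloring $c$ that respects it. It is \emph{optimal} if no $k$-state has a higher score.
\end{definition}

\begin{lemma}\label{lem:states}
For any bias, every optimal $k$-state $(M,c)$ has the following properties.
\begin{itemize}
\item[(a)] Every pair contains an opposed node.
\item[(b)] Every hole is opposed or tied.
\item[(c)] Let $r$ be a tied hole, and let $u$ be a neighbor of $r$ with mate $u'$. Replacing the pair $uu'$ by $ru$ and giving $r$ the color $-c_u$ yields an optimal $k$-state.
\end{itemize}
\end{lemma}
\begin{proof}
Flipping a pair or a hole yields another $k$-state, so it cannot increase the score. By (F2), the margins in a pair add up to at least $2$, which gives (a). By (F1), a hole has a nonnegative margin, which gives (b). Also by (F1), the color of a tied hole does not affect the score, which gives (c).
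\end{proof}

We call the operation in (c) a \emph{slide}. It moves the hole from $r$ to $u'$.

Part (a) shows that $\opp(G)\geq\nu(G)$. To do better, we need holes that are opposed. The idea of the next lemma is that a hole that is always tied can slide around an odd cycle until it has reversed all colors on it. This is too much symmetry for a biased graph.

\begin{lemma}\label{lem:bias}
A factor-critical graph on $2k+1$ nodes, with a bias that is not identically zero, has a coloring with at least $k+1$ opposed nodes.
\end{lemma}
\begin{proof}
Suppose not. By Lemma~\ref{lem:states}, the hole of every optimal $k$-state is then tied, so it can always slide. Choose a node $r$ with $h_r\neq0$. Starting from any optimal state, we can move the hole to $r$ by sliding along a path given by (M1). Hence there is a matching $M$ with hole $r$ for which the set
\[
 X=\{c : (M,c)\text{ is an optimal $k$-state}\}
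\]
is nonempty. Since $r$ is tied,
\begin{equation}\label{eq:tie}
 h_r+\sum_{v\in N_r}c_v=0\qquad\text{for all }c\in X.
\end{equation}

Fix $v\in N_r$. By (M1), there is an alternating path from $r$ to $v$ of some length $2\ell\geq 2$. With the edge $vr$ it forms a cycle $Z$ of length $2\ell+1$. Take any $c\in X$ and slide the hole repeatedly around $Z$, always in the same direction. Nothing changes outside $Z$. On $Z$, the matching is determined by the position of the hole. The colors of the matched nodes of $Z$ are determined by the list $(y_1,\dots,y_\ell)$ of the colors found $1,3,\dots,2\ell-1$ steps ahead of the hole.

One slide moves the hole two steps ahead and turns the list into $(y_2,\dots,y_\ell,-y_1)$. So $\ell$ slides negate the list, and $2\ell+1$ slides bring the hole back to $r$. Since $2\ell+1$ is odd, after $\ell(2\ell+1)$ slides the matching is $M$ again and all nodes of $Z-r$ have been flipped. As $r$ is tied, we may restore its original color.

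Thus flipping all nodes of $Z-r$ maps $X$ to itself. This map is an involution that reverses the color of $v$, so $\sum_{c\in X}c_v=0$. This holds for every $v\in N_r$. Summing \eqref{eq:tie} over $X$ now gives $h_r=0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:half}
Every connected graph $G$ satisfies $\opp(G)\geq\lfloor n/2\rfloor$. If $G$ is connected and not factor-critical, then $\opp(G)\geq n-\nu(G)$.
\end{theorem}
\begin{proof}
We distinguish whether $G$ is factor-critical.
\begin{itemize}
\item If it is, then $\opp(G)\geq\nu(G)=(n-1)/2$ by Lemma~\ref{lem:states}(a).
\item If it is not, take $S$ as in (M2). Since $G$ is connected and not factor-critical, $S$ is nonempty, and every component $C$ of $G-S$ has an edge to $S$. Color all of $S$ red. The margins in $G$ of the nodes of $C$ are then their margins in $C$ with the bias $h_i=|N_i\cap S|$, which is not identically zero. By Lemma~\ref{lem:bias}, we can color $C$ so that at least $(|C|+1)/2$ of its nodes are opposed. Different components do not affect each other, so
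\[
 \opp(G)\geq\frac{(n-|S|)+(|S|+n-2\nu(G))}{2}=n-\nu(G)\geq \frac n2 . \qedhere
\]
\end{itemize}
\end{proof}

\subsection{Networks with a Perfect Matching}\label{sec:perfect}

Theorem~\ref{thm:half} yields a \texttt{Mm} opposition in a connected graph unless it is factor-critical or has a perfect matching. The second case is the main one, as the first will be reduced to it.

We call a graph on $n=2m$ nodes \emph{tight} if it has a perfect matching and no $(m-1)$-state has more than $m$ opposed nodes. \emph{In Lemmas~\ref{lem:twoholes}--\ref{lem:top}, $G$ is a tight graph}, and $\Phi^*$ is the score of its optimal $(m-1)$-states. Our goal is to find an odd-clique decomposition of weight $m$.

\begin{lemma}\label{lem:twoholes}
In every optimal $(m-1)$-state, at least one of the two holes is tied.
\end{lemma}
\begin{proof}
Otherwise Lemma~\ref{lem:states} gives at least $(m-1)+2$ opposed nodes.
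\end{proof}

A coloring that respects a perfect matching $M$ also respects $M-e$ for each pair $e$. So it has score at most $\Phi^*$ and at most $m$ opposed nodes. We call it \emph{$M$-optimal} if its score equals $\Phi^*$.

\begin{lemma}\label{lem:every}
Every perfect matching $M$ has an $M$-optimal coloring.
\end{lemma}
\begin{proof}
We first show that if $(M',c)$ is an optimal $(m-1)$-state and $P$ is an augmenting path for $M'$, then some coloring of score $\Phi^*$ respects the perfect matching $M'\triangle P$. We use induction on the length of $P$. By Lemma~\ref{lem:twoholes}, one end $r$ of $P$ is tied. If $P$ is a single edge, give $r$ the color opposite to that of the other end. Otherwise slide $r$ along $P$. This gives an optimal state in which the rest of $P$ is a shorter augmenting path, leading to the same perfect matching.

Now take any optimal $(m-1)$-state $(M',c)$. The symmetric difference $M'\triangle M$ consists of one augmenting path and some alternating cycles. Applying the claim to the path, we obtain a perfect matching $M_1$ with an $M_1$-optimal coloring, such that $M_1\triangle M$ consists of these cycles. If $e\in M_1$ lies on one of the cycles, the rest of that cycle is an augmenting path for $M_1-e$. So the claim lets us remove the cycles one by one, until we reach $M$.
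\end{proof}

\begin{lemma}\label{lem:pairs}
Let $M$ be a perfect matching and $c$ an $M$-optimal coloring.
\begin{itemize}
\item[(a)] Every pair $e\in M$ consists of a tied node $t_e$ and a node $u_e$ with $g(u_e)\geq2$.
\item[(b)] Adjacent tied nodes agree.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The state $(M-e,c)$ is optimal, so one node of $e$ is tied by Lemma~\ref{lem:twoholes}. Flipping $e$ cannot increase the score, so by (F2) the other node has margin at least $2$.

(b) Suppose that $t_et_f$ is a dichromatic edge. Then $(M-e-f+t_et_f,\,c)$ is an optimal $(m-1)$-state. Its holes $u_e$ and $u_f$ are both opposed, contradicting Lemma~\ref{lem:twoholes}.
\end{proof}

In an $M$-optimal coloring, we call a pair $e$ \emph{light} if $g(u_e)=2$ and \emph{heavy} if $g(u_e)\geq3$. By (F2), flipping a light pair gives another $M$-optimal coloring. That pair is still light, and its two nodes have exchanged roles. Heavy pairs are useful for a different reason: by (F1) and (F3), $u_e$ stays opposed when one other node or one other pair is flipped.

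\begin{lemma}\label{lem:heavy}
Let $M$ be a perfect matching and $e$ a heavy pair in an $M$-optimal coloring.
\begin{itemize}
\item[(a)] Every pair split by $t_e$ is heavy.
\item[(b)] If $f$ is another heavy pair, then $t_e$ is not adjacent to $t_f$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose that $t_e$ splits a light pair, and flip that pair. The result is $M$-optimal. By (F3), $t_e$ now has margin $\pm2$ and $u_e$ has margin at least $1$. So $e$ has no tied node, contradicting Lemma~\ref{lem:pairs}(a).

(b) Suppose that they are adjacent. By Lemma~\ref{lem:pairs}(b) they agree. Flip $t_e$, which preserves the score. The new coloring respects $M-e-f+t_et_f$, and the holes $u_e$ and $u_f$ still have margin at least $1$. This contradicts Lemma~\ref{lem:twoholes}.
\end{proof}

The next lemma is the core of the argument. It shows that the spare margin of heavy pairs can always be traded for one more opposed node.

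\begin{lemma}\label{lem:noheavy}
For every perfect matching $M$, all pairs are light in every $M$-optimal coloring.
\end{lemma}
\begin{proof}
Suppose that an $M$-optimal coloring $c$ has a heavy pair. Call a set $K$ of heavy pairs \emph{closed} if, for every $e\in K$, all pairs split by $t_e$ belong to $K$. The set of all heavy pairs is closed by Lemma~\ref{lem:heavy}(a). Let $K$ be a minimal nonempty closed set. For $e\in K$, the names $t_e$ and $u_e$ will refer to the coloring $c$ throughout.

Take $e_1\in K$. The node $t_{e_1}$ is tied. Its mate contributes $+1$ to its margin, and every other pair that it does not split contributes $0$. So it splits some pair $e_2$ and agrees with its neighbor in $e_2$. We have $e_2\in K$ because $K$ is closed, and this neighbor is $u_{e_2}$ by Lemma~\ref{lem:heavy}(b). In particular,
\begin{equation}\label{eq:opposite}
 u_{e_1}\text{ and }u_{e_2}\text{ have opposite colors.}
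\end{equation}

Since $K$ is closed, the nodes $t_e$ with $e\in K$ are tied in every coloring that respects $M$ and coincides with $c$ on the pairs of $K$. Let $Y$ be the set of $M$-optimal colorings that coincide with $c$ on the pairs of $K$ and in which all pairs of $K$ are heavy. It contains $c$.

\medskip
\noindent\emph{Step 1: flipping a light pair in a coloring from $Y$ gives a coloring in $Y$.}
Let $f$ be light in $c'\in Y$, so that $f\notin K$, and let $c''$ be the result of flipping $f$. Then $c''$ is $M$-optimal and coincides with $c$ on $K$. By Lemma~\ref{lem:heavy}(a) applied to $c''$, the pairs of $K$ that are heavy in $c''$ form a closed set. By the minimality of $K$, this set is $K$ or empty. We must exclude that it is empty.

If it is empty, the flip has lowered the margins of both $u_{e_1}$ and $u_{e_2}$. By (F3), each of them splits $f$, and agrees in $c''$ with its neighbor in $f$. By \eqref{eq:opposite}, these two neighbors are different. Write $f=sv$, where $s$ is tied in $c''$ and $v$ has margin $2$. Then for one $e\in\{e_1,e_2\}$, the node $u_e$ is adjacent to $s$ but not to $v$, and agrees with $s$ in $c''$.

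The nodes $t_e$ and $s$ are thus tied and disagree in $c''$. By Lemma~\ref{lem:pairs}(b) they are not adjacent. Since $t_e$ does not split $f$, it is not adjacent to $v$ either. So $u_es$ is the only edge between $e$ and $f$. Now flip $e$, which is light in $c''$. We obtain an $M$-optimal coloring in which, by (F3), both $s$ and $v$ have margin $2$. This contradicts Lemma~\ref{lem:pairs}(a).

\medskip
\noindent\emph{Step 2: finding $m+1$ opposed nodes.}
Choose $c'\in Y$ in which the margin of $u_{e_2}$ is as small as possible, and flip $e_2$. The resulting coloring respects $M$. We check that each of its pairs contains an opposed node.
\begin{itemize}
\item In $e_2$, the node $t_{e_2}$ now has margin $2$, by (F2).
\item In any other pair that is heavy in $c'$, the opposed node stays opposed.
\item Let $f$ be light in $c'$. The flip changes the sum of the two margins in $f$ by
\[
 \delta=2\sum_{i\in e_2,\ j\in f,\ ij\in E}c'_ic'_j .
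\]
By symmetry, flipping $f$ in $c'$ instead would change the sum of the margins in $e_2$ by the same amount $\delta$. By Step~1 that flip gives a coloring in $Y$, in which $t_{e_2}$ is still tied. So $\delta\geq0$ by the choice of $c'$. Hence the margins in $f$ still add up to at least $2$ after $e_2$ is flipped.
\end{itemize}
Finally, $t_{e_1}$ splits $e_2$ and agreed with its neighbor $u_{e_2}$, so by (F3) its margin has become $2$. Both nodes of $e_1$ are therefore opposed. This gives at least $m+1$ opposed nodes, contradicting that $G$ is tight.
\end{proof}

Once heavy pairs are excluded, the adjacencies of $G$ are strongly constrained. For a perfect matching $M$ and a node $u$, let $W_M(u)$ be the set of neighbors of $u$ that lie in pairs split by $u$.

\begin{lemma}\label{lem:top}
For every perfect matching $M$ and every pair $uv\in M$, there is a node $w$ such that $W_M(u)=W_M(v)=\{w\}$.
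\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:every} and~\ref{lem:noheavy}, there is an $M$-optimal coloring, and its margins add up to $2m$. So $\Phi^*=m$. The average score of the $2^m$ colorings that respect $M$ is also $m$, because each edge outside $M$ is dichromatic in half of them. Hence all these colorings are $M$-optimal. By Lemma~\ref{lem:noheavy}, each of them satisfies $\{g(u),g(v)\}=\{0,2\}$.

In such a coloring,
\[
 g(u)=1-c_u\sum_{w\in W_M(u)}c_w .
\]
The node $u$ and the nodes of $W_M(u)$ all lie in different pairs, so their colors can be chosen freely. In particular, $g(u)$ takes the value $1+|W_M(u)|$. Hence $W_M(u)$ consists of a single node $w$, and likewise $W_M(v)$ consists of a single node $w'$. Since $c_v=-c_u$, the equation $g(u)+g(v)=2$ says that $c_w=c_{w'}$. This holds in all colorings that respect $M$ only if $w=w'$.
\end{proof}

\begin{proposition}\label{prop:tight}
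Every tight graph has an odd-clique decomposition of weight $n/2$.
\end{proposition}
\begin{proof}
Fix any perfect matching $M$. For $e\in M$, let $\tp(e)\notin e$ be the node $w$ given by Lemma~\ref{lem:top}. Consider two distinct pairs $e$ and $f$.
\begin{itemize}
\item If $\tp(e)\in f$, then the edges between $e$ and $f$ are exactly the two that join $\tp(e)$ to the nodes of $e$. No node of $f$ then splits $e$, so $\tp(f)\notin e$. The case $\tp(f)\in e$ is symmetric.
\item Otherwise, no node of either pair splits the other pair. So either all four edges between $e$ and $f$ are present, in which case we call $e$ and $f$ \emph{joined}, or none is.
\end{itemize}

Let $e=uv$ and $f=u'v'$ be joined, and consider the perfect matching
\[
 M'=M-e-f+uu'+vv' .
\]
The nodes $\tp(e)$ and $\tp(f)$ lie outside $e\cup f$, so they have the same mates in $M'$ as in $M$. Hence $\tp(e)\in W_{M'}(u)$ and $\tp(f)\in W_{M'}(u')$. Applying Lemma~\ref{lem:top} to the pair $uu'$ of $M'$ gives $\tp(e)=\tp(f)$. So joined pairs have the same top.

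Now let a third pair $d$ be joined to $e$. The pairs $d$, $e$, $f$ have a common top, which lies in none of them. If $d$ were not joined to $f$, there would therefore be no edge between $d$ and $f$. A node $z\in d$ would then have $u,v\in W_{M'}(z)$, contradicting Lemma~\ref{lem:top}.

So `equal or joined' is an equivalence relation on $M$. The nodes of a class of $k$ pairs form, with their common top, a clique of size $2k+1$. By the two cases above, every edge of $G$ either lies within one class or joins a pair to its top. These possibilities exclude each other, and in the second one the pair is unique. So every edge lies in exactly one of our cliques. The weight of this decomposition is $|M|=n/2$.
\end{proof}

\subsection{The Characterization}

\begin{theorem}\label{thm:main}
Let $G$ be a connected graph on $n$ nodes.
\begin{itemize}
\item If $G$ is an odd-clique tree, then $\opp(G)=(n-1)/2$.
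\item If $G$ is an odd-clique ring, then $\opp(G)=n/2$.
\item In all other cases $\opp(G)>n/2$, that is, a \texttt{Mm} opposition is possible in $G$.
\end{itemize}
\end{theorem}
\begin{proof}
The first two statements follow from Proposition~\ref{prop:upper} and Theorem~\ref{thm:half}. For the third, we assume $\opp(G)\leq n/2$ and show that $G$ is an odd-clique ring or tree, according to the parity of $n$.
\begin{itemize}
\item $n$ is even. Then $G$ is not factor-critical, so Theorem~\ref{thm:half} gives $n-\nu(G)\leq n/2$. Hence $G$ has a perfect matching, and is tight. By Proposition~\ref{prop:tight}, it is an odd-clique ring.
\item $n$ is odd, so that $\opp(G)\leq(n-1)/2$. Let $H$ be the sun of Figure~\ref{fig:examples}(c): a triangle, together with one extra node for each of its edges, adjacent to the two ends of that edge. The nine edges of $H$ form three edge-disjoint triangles, so $\opp(H)\leq3$. Let $G^+$ be obtained by identifying one node of $G$ with one node of $H$. It is connected and has the even size $n+5$. By Lemma~\ref{lem:subadd},
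\[
 \opp(G^+)\leq\frac{n-1}{2}+3=\frac{n+5}{2}.
\]
By the even case, $G^+$ has an odd-clique decomposition of weight $(n+5)/2$. Each of its cliques lies within $G$ or within $H$. Since $H$ has no clique of size $5$, the cliques within $H$ are three triangles, of total weight $3$. The remaining cliques form a decomposition of $G$ of weight $(n-1)/2$. So $G$ is an odd-clique tree. \qedhere
\end{itemize}
\end{proof}

A factor-critical graph has $n-\nu(G)=(n+1)/2$. So Theorems~\ref{thm:half} and~\ref{thm:main} together also determine exactly when the matching bound holds.

\begin{corollary}\label{cor:cover}
A connected graph $G$ satisfies $\opp(G)\geq n-\nu(G)$ if and only if it is not an odd-clique tree.
\end{corollary}

\section{Opposition in Specific Network Classes}\label{sec:classes}

The exceptions in Theorem~\ref{thm:main} are fragile, and simple conditions rule them out. We illustrate this on the classes whose illusions are analyzed in \cite{VCG}, and on graphs with a perfect matching.

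\subsection{Odd Degrees and 2-Colorable Graphs}

\begin{corollary}\label{cor:local}
A \texttt{Mm} opposition is possible in every connected graph that has a node of odd degree or an edge that lies in no triangle.
\end{corollary}
\begin{proof}
In a graph with an odd-clique decomposition, all degrees are even and every edge lies in a triangle. Now apply Theorem~\ref{thm:main}.
\end{proof}

If \emph{all} degrees are odd, or if a connected graph with at least one edge is properly 2-colorable, it is easy to make every agent opposed. The corollary shows that, for a majority, a single odd degree or a single edge outside all triangles is enough.

\subsection{Regular Graphs}

\begin{corollary}\label{cor:regular}
A \texttt{Mm} opposition is possible in a connected regular graph if and only if it is not a complete graph of odd size.
\end{corollary}
\begin{proof}
Complete graphs of odd size are odd-clique trees. Conversely, let $G$ be a regular odd-clique tree or ring with $n\geq2$, and let $\mathcal Q$ be a decomposition of weight at most $n/2$. Since $|Q|\leq 3(|Q|-1)/2$ for each clique, we have $\sum_{Q\in\mathcal Q}|Q|\leq3n/2<2n$. So some node lies in exactly one clique $Q$, and has degree $|Q|-1$. By regularity, no node of $Q$ has a neighbor outside $Q$. Hence $G$ is this clique.
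\end{proof}

Opposition thus behaves differently from illusion. No cycle and no complete graph allows most agents to be under strict majority illusion \cite{VCG}. But all cycles of length at least $4$ and all complete graphs of even size allow most agents to be opposed.

\subsection{Graphs with a Perfect Matching}

When there is a perfect matching, most agents can feel outnumbered while the population is divided almost evenly.

\begin{corollary}\label{cor:balanced}
If a connected graph has a perfect matching and is not an odd-clique ring, then it has a \texttt{Mm} opposition in which the numbers of red and blue agents differ by at most $2$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:tight} the graph is not tight. So some coloring with more than $n/2$ opposed nodes respects a matching with only two holes.
\end{proof}

\section{Generalizations of Majority Opposition}\label{sec:general}

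\subsection{Other Fractions of Agents}

One could hope for a similar description of the networks in which, say, more than two thirds of the agents can be opposed. The next result shows that, unless $\mathrm P=\mathrm{NP}$, no efficiently checkable description exists for any fraction above one half.

\begin{theorem}\label{thm:complexity}
Fix a rational number $q$ with $0\leq q<1$. Deciding whether a connected graph $G$ satisfies $\opp(G)>qn$ is possible in polynomial time if $q\leq1/2$, and is NP-complete if $q>1/2$.
\end{theorem}
\begin{proof}
Let $q\leq1/2$. By Theorem~\ref{thm:main}, it suffices to recognize odd-clique trees and rings: for these we know $\opp(G)$ exactly, and for all other graphs the answer is yes. The proof of that theorem shows that a graph $G$ of odd size is an odd-clique tree if $G^+$ is an odd-clique ring, and the converse is clear. So we may assume that $n$ is even.

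Compute a maximum matching \cite{Edmonds}. If it is perfect, try to compute the tops and the classes of joined pairs as in Proposition~\ref{prop:tight}, and check whether they give an odd-clique decomposition of weight $n/2$. If this succeeds, $G$ is an odd-clique ring. Conversely, an odd-clique ring is tight by the proof of Theorem~\ref{thm:main}, so for such a graph the procedure succeeds.

\medskip
Now let $q>1/2$. The problem is clearly in NP. We start from the problem of deciding whether all nodes can be opposed. Its hardness is known (see \cite{JST}), but we include a short reduction because we need connected graphs.

Take an instance of 3-SAT in which each clause has three distinct literals and each variable occurs. Build a connected graph $H$ as follows. Its \emph{hubs} are three nodes $z_1,z_2,z_3$ and two nodes $x,\neg x$ for each variable $x$. Join $z_1$ to $z_2$ and $z_2$ to $z_3$ by paths of length $2$, and join each $x$ to $\neg x$ by a path of length $3$. For each clause, add a node adjacent to its three literals and to $z_1,z_2,z_3$. Finally, attach to each hub one more leaf than its current degree.

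Suppose that all nodes are opposed. Nodes of degree $2$ then disagree with both neighbors. So $z_1,z_2,z_3$ share a color, which we read as `true', and $x$ and $\neg x$ have opposite colors. As no clause node is tied, each clause contains a true literal. Conversely, given a satisfying assignment, color the hubs accordingly, color the paths and leaves properly, and color the clause nodes `false'. Each clause node then disagrees with at least four of its six neighbors, and each hub is opposed because of its leaves. So $\opp(H)$ equals the size $k$ of $H$ if and only if the formula is satisfiable.

Let $G$ be obtained by attaching $t$ triangles at one node $v$ of $H$, each with two new nodes, so that $n=k+2t$. By Lemma~\ref{lem:subadd}, $\opp(G)\leq\opp(H)+t$. Equality holds: giving the two new nodes of a triangle opposite colors leaves the margin of $v$ unchanged and makes one of them opposed.

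The quantity $\varphi(t)=k+t-q(k+2t)$ is positive for $t=0$, and it decreases by $2q-1\in(0,1)$ when $t$ increases by one. Choose the largest $t$ with $\varphi(t)>0$. Then $t=O(k)$ and $\varphi(t)<1$. The inequality $\opp(G)>qn$ is equivalent to $\opp(H)>k-\varphi(t)$, and hence to $\opp(H)=k$.
\end{proof}

\begin{remark}[Connectedness]
The value $\opp(G)$ is additive over components, so Theorem~\ref{thm:main} gives a lower bound for every network. The polynomial-time test, however, needs connectedness. Adding $k-1$ isolated nodes to the graph $H$ above gives a network that allows a \texttt{Mm} opposition exactly when the formula is satisfiable.
\end{remark}

\subsection{Reflexive and Weighted Networks}

Suppose that every agent also counts itself as a neighbor. This lowers each margin by $1$, so an agent is under \emph{weak} opposition in the reflexive network exactly when it is opposed in the original one. Theorem~\ref{thm:main} therefore describes what survives of Lov\'asz's result in fully reflexive networks. It may be impossible to put everybody under weak opposition. In a connected network this is still possible for a majority, unless the network without its loops is an odd-clique tree or ring.

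Suppose instead that each edge $ij$ has a weight $a_{ij}>0$, which multiplies its contribution to the margins and the score. Theorem~\ref{thm:half} remains true, with three changes in its proof. In Lemma~\ref{lem:states}(a), the margins in a pair $uv$ add up to at least $2a_{uv}>0$. Equation~\eqref{eq:tie} becomes $h_r+\sum_{v\in N_r}a_{rv}c_v=0$, and summing it over $X$ still gives $h_r=0$. Lastly, the bias created by $S$ is the real number $h_i=\sum_{j\in N_i\cap S}a_{ij}$, which is again nonzero somewhere in each component.

\section{Conclusion and Outlook}

\begin{table}[t]
\centering
\caption{The possibility of oppositions in classes of \emph{connected} graphs. A \checkmark{} means that the opposition is possible in every graph of the class, and a \xmark{} that it is possible in none.}
\label{tab:results}
\medskip
\begin{tabular}{|l|c|c|l|}
\hline
\textbf{Class of connected graphs} & \texttt{Wm} & \texttt{Mm} & \textbf{Result}\\ \hline
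Odd-clique trees & \xmark & \xmark & Theorem~\ref{thm:main}\\
Odd-clique rings & \checkmark & \xmark & Theorem~\ref{thm:main}\\
All others & \checkmark & \checkmark & Theorem~\ref{thm:main}\\ \hline
With a node of odd degree & \checkmark & \checkmark & Corollary~\ref{cor:local}\\
With an edge in no triangle & \checkmark & \checkmark & Corollary~\ref{cor:local}\\
Regular, other than complete of odd size & \checkmark & \checkmark & Corollary~\ref{cor:regular}\\ \hline
\end{tabular}
\end{table}

\paragraph{Conclusions}
We determined which connected networks allow most agents to be strictly outnumbered among their neighbors (Table~\ref{tab:results}). Whenever this is impossible, the reason is a simple count over odd cliques, and the network falls short of a majority by a single agent. The fraction one half is special in two ways. It is asymptotically the best fraction that can be guaranteed in all connected networks. It is also the point at which the decision problem on these networks turns from polynomial to NP-complete.

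\paragraph{Future work}
Our lower bound sometimes gives up on a set of agents, who may end up agreeing with most of their neighbors. We do not know whether this can be avoided: does every connected network have a coloring in which all agents are under weak opposition and at least $\lfloor n/2\rfloor$ are under strict opposition? This would strengthen both Lov\'asz's result and Theorem~\ref{thm:half}. A second question is whether deciding $\opp(G)\geq n/2+t$ on connected networks is fixed-parameter tractable in $t$. Finally, weak opposition is defined in \cite{VCG} for arbitrary voting rules. It would be interesting to know which networks play the role of odd-clique trees and rings for the strict versions of quota and plurality opposition.

\end{document}
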